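# WHEN CAN ONE ADAPT FOR HETEROSCEDASTICITY? A CRITERION FOR SYMMETRIC LOG-CONCAVE ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider linear regression with a bounded random design, in which each error is a symmetric log-concave variable multiplied by an unknown scale. The logarithm of the scale is a Hölder function, of order $s$, of $p$ predictors having a bounded density. For every such error density, whether or not its Fisher information is finite, we find the order of the minimax mean squared error for the regression parameter. It is governed by $I(k)$, the information left when a fraction $1/k$ is censored in each tail. Ignorance of the scale costs nothing asymptotically if and only if $I(k^2)/I(k)\to1$, whatever $s$ and $p$ may be. For Epanechnikov errors the best efficiency is exactly $2s/(2s+p)$, and for uniform errors a power of the sample size is lost. A combination of weighted M-estimators attains the optimal order, given only upper bounds for $s$ and for the norm of the parameter.

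**Key Words and Phrases :** Adaptation, censored information, heteroscedasticity, log-concave density, minimax risk, nonregular regression.

## INTRODUCTION

Suppose that we observe $(y_i,x_i,z_i)$, $i=1,\dots,N$, from the location-scale model

$$y=x^T\beta+\sigma(z)\,e. \tag{1.1}$$

The error $e$ is independent of the predictors and has a symmetric density $\omega$. The scale $\sigma$ is an unknown smooth function of the $p$ dimensional vector $z$, which may be part of $x$. One can *adapt for heteroscedasticity* if $\beta$ can be estimated as accurately, in the limit, as when $\sigma$ is given.

Carroll (1982) and Robinson (1987) showed that generalized least squares loses nothing when its weights are estimated nonparametrically. Carroll, Ruppert & Stefanski, cited below as CRS, treat one-step solutions of

$$\sum_i x_i\,\hat\sigma(z_i)^{-1}\,\Psi\{(y_i-x_i^Tb)/\hat\sigma(z_i)\}=0 \tag{1.2}$$

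for odd functions $\Psi$. In their section 5 they take $\Psi$ to be the score of $\omega$ and conclude that the information bound does not depend on whether $\sigma$ is known. The reason is symmetry: the location score is odd and all the scale scores are even. Their regularity conditions are those of a problem with finite Fisher information.

For which error densities does this conclusion hold? Uniform errors, such as those due to rounding, are symmetric, and the sign argument of CRS still removes the bias caused by estimated weights. However, the information now sits at the edges of the support, and the position of the edges depends on $\sigma$.

We answer the question for all symmetric log-concave densities, when $x$ is bounded, $z$ has a bounded density and $\log\sigma$ ranges over a Hölder ball. Up to constant factors in the minimax risk, not knowing the scale is equivalent to censoring the most extreme errors. The number censored is the effective number of parameters in the scale function. It follows that symmetry is not sufficient for adaptation and that finite information is not necessary. We give a condition which is both.

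Parametric problems with infinite information are treated by Woodroofe (1972), Ibragimov & Has'minskii (1981), Smith (1994) and Chernozhukov & Hong (2004). For identically distributed errors, Kao, Xu & Zhang (2024), Compton & Valiant (2025) and Compton & Schramm (2026) obtain the resulting fast rates, up to logarithms, without knowing $\omega$. The last paper also studies unequal variances, but with no relation between variance and predictors. Wang & Gao (2026) express the optimal rate for a symmetric log-concave location family through quantile spacings and attain it adaptively. The message of this work is that an unknown *shape* costs little. We find that an unknown *scale function* can cost a power of $N$.

The closest nonparametric result known to us is that of Reiß & Selk (2017). They estimate a linear functional of a boundary curve of Hölder order $s\le1$ with the optimal mean squared error $N^{-(2s+1)/(s+1)}$. We obtain the same exponent for uniform errors and $p=1$. Their lower bound does not cover (1.1), where the two boundaries are tied together and perturbing $\sigma$ leaves $\beta$ unchanged.

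Section 2 contains the risk bounds and the criterion, and section 3 gives examples. The estimator is constructed in section 4. Section 5 explains where the usual information calculation breaks down. Proofs are deferred to the Appendix.

## SECTION 2 : Censored Information and the Main Results

The following conditions are assumed throughout. The design distribution, $\omega$, $s>0$ and $L>0$ do not change with $N$.

**(A.1)** The $(x_i,z_i)$ are independent and identically distributed. The vector $x\in\mathbb R^d$ is bounded, $E(xx^T)$ is positive definite, and $z$ has a bounded density on $[0,1]^p$. Also $\|\beta\|\le1$.

**(A.2)** The $e_i$ are independent of each other and of the predictors. Their common density $\omega$ is log-concave and symmetric about zero.

**(A.3)** $\log\sigma$ is the restriction to $[0,1]^p$ of a function on $\mathbb R^p$ whose derivatives of orders $0,\dots,j$ are bounded by $L$, where $j$ is the largest integer less than $s$. The derivatives of order $j$ are Hölder continuous with exponent $s-j$ and constant $L$.

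Put $W_\sigma=E\{xx^T/\sigma^2(z)\}$ and

$$R_N(\hat\beta)=\sup_{\beta,\sigma}\ E\|\hat\beta-\beta\|^2\,/\,\mathrm{tr}\,W_\sigma^{-1}.$$

Let $R_N$ be the infimum of this risk over estimators which may depend on $\omega$, $s$, $L$ and the design distribution. Let $R_N^0$ be the infimum when they may also depend on $\sigma$. Then $R_N^0\le R_N$, and adaptation means that $R_N^0/R_N\to1$.

Write $\bar F(t)=P(e>t)$. On the interior of the support, let $h=\omega/\bar F$ be the hazard and let $\psi=-\omega'/\omega$ be the score, taken odd and nondecreasing. For real $k\ge4$ define $q_k$ by $\bar F(q_k)=1/k$, and set $h_k=h(q_k)=k\,\omega(q_k)$. If errors beyond $\pm q_k$ are censored, the score and information for location are

$$\Psi_k(t)=\begin{cases}\psi(t),&|t|\le q_k,\\ h_k\,\mathrm{sgn}(t),&|t|>q_k,\end{cases}\qquad I(k)=E\,\Psi_k^2(e). \tag{2.1}$$

The function $I$ is finite and nondecreasing. It is bounded when the Fisher information of $\omega$ is finite.

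Let $T_k=q_kh_k$. Changing $\log\sigma$ by about $1/T_k$ changes the censored fraction by a constant factor. To describe $\log\sigma$ with that accuracy takes about $T_k^{p/s}$ parameters. For large $N$, define $k_N$ as the unique solution of

$$N/k=T_k^{\,p/s}. \tag{2.2}$$

**THEOREM 1 :** Assume (A.1)–(A.3). For every sequence $\lambda_N\to\infty$ with $\lambda_N\le\log N$,

$$\frac{1-o(1)}{I(\lambda_Nk_N)}\ \le\ N R_N\ \le\ \frac{1+o(1)}{I(k_N/\lambda_N)}, \tag{2.3}$$

$$\frac{1-o(1)}{I(\lambda_NN)}\ \le\ N R_N^0\ \le\ \frac{1+o(1)}{I(N/\log^5N)}. \tag{2.4}$$

In particular, $R_N\asymp1/\{N I(k_N)\}$. □

When $I$ is slowly varying, the two sides of (2.3) agree for a slowly growing $\lambda_N$, so that the constant is determined as well. Although $k_N$ depends on $s$ and $p$, the possibility of adapting does not.

**THEOREM 2 :** Assume (A.1)–(A.3).

(i) $R_N^0/R_N\to1$ if and only if $I(k^2)/I(k)\to1$ as $k\to\infty$.

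(ii) $R_N=O(R_N^0)$ if and only if $I(k^2)/I(k)$ is bounded. □

## SECTION 3 : Errors with Bounded Support

Consider the densities proportional to $(1-t^2)^{\alpha-1}$ on $(-1,1)$, with $\alpha\ge1$. The values $\alpha=1$, $3/2$ and $2$ give the uniform, semicircle and Epanechnikov densities.

**COROLLARY 1 :** Assume (A.1) and (A.3), and let $\omega$ belong to this family.

(i) If $\alpha>2$, then $R_N^0/R_N\to1$.

(ii) If $\alpha=2$, then

$$R_N^0\sim\frac{2}{3N\log N},\qquad \frac{R_N^0}{R_N}\to\frac{2s}{2s+p}.$$

(iii) If $1\le\alpha<2$, then

$$R_N^0=N^{-2/\alpha+o(1)},\qquad R_N\asymp N^{-(2s+p)/(\alpha s+p)}.\qquad\square$$

For example, suppose that the log scale is a Lipschitz function of one predictor. With Epanechnikov errors the best efficiency is $2/3$. With uniform errors the mean squared error rises from about $N^{-2}$ to the order $N^{-3/2}$.

Adaptation can also occur with infinite information. For small $u$, the function $cu/\log(1/u)$ is increasing and log-concave. Let $\omega(1-u)$ equal this function near the edge, and continue $\omega$ symmetrically, keeping it constant in the middle. Near the edge $\psi^2\omega\sim c/\{u\log(1/u)\}$, so $I(k)\sim2c\log\log k$ and THEOREM 2(i) applies.

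## SECTION 4 : Estimation When the Density and the Smoothness Are Unknown

The upper bound comes from (1.2) with $\Psi$ close to $\Psi_k$. The scale estimate must put the extreme quantiles in the right place, so we fit it to the frequency of large residuals. Fix an upper bound $\bar s$ for $s$ and a fraction $\gamma_N\in[1/\log N,\,1/2]$. As in Bickel (1982), we set aside the first $n=\lceil\gamma_NN\rceil$ observations. Averages over these are denoted by $\mathbb P_n$.

**Step 1 : Scale estimates.** Fix a compactly supported orthogonal tensor-product wavelet basis with more than $\bar s$ continuous derivatives. Count the scaling functions in level $0$, rescale every element to have supremum norm one, and keep those whose supports meet $[0,1]^p$. Consider the expansions up to level $J$ whose level $j$ coefficients are multiples of $\delta2^{j-J}$, bounded in absolute value by $\delta2^{\bar s(J-j)}$. Truncate their values to $[-\ell,\ell]$, and call the resulting finite set $\mathcal G(J,\delta,\ell)$.

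Let $\mathcal F$ consist of the pairs $f=(b,G)$ with

$$b\in N^{-2}\mathbb Z^d,\quad \|b\|\le1,\qquad G=\exp(c+g),\quad g\in\mathcal G(J,\delta,\ell),\quad c\in N^{-2}\mathbb Z,\quad |c|\le\log N.$$

Put $u_f^\pm=\pm x^Tb+G(z)$. Choose $f$ to minimize

$$D(f)=\max_{\pm}\ \max_{f'\in\mathcal F}\ \Big|\,\mathbb P_n\big[\{k\,1(\pm y>u_f^\pm)-1\}\ \mathrm{sgn}(u_{f'}^\pm-u_f^\pm)\big]\Big|, \tag{4.1}$$

and retain its component $G$. This is a minimum distance method in the manner of Yatracos (1985). Carry it out for all powers of two $k$ and $1/\delta$ in $[4,N^2]$, and for all positive integers $J,\ell\le2\log N$.

**Step 2 : Weighted M-estimates.** Let $\mathcal P$ be the set of nonzero, odd, nondecreasing step functions whose jumps are at multiples of $N^{-3}$ in $[-1,1]$ and whose positive values lie in

$$\{(1+1/\log N)^{-j}:\ j=0,1,\dots,\lfloor\log^3N\rfloor\}.$$

A *candidate* is a pair $(G,\Psi)$ with $G$ from Step 1 and $\Psi\in\mathcal P$. The number $K$ of candidates satisfies $\log K=O(\log^4N)$.

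Divide the remaining data into $B=\lceil\log^{10}N\rceil$ batches of size $n_1=\lfloor(N-n)/B\rfloor$. If any batch has a singular design, set $\hat\beta=0$. Otherwise, for candidate $a$ and batch $j$, minimize

$$\sum_{i\in\text{batch }j}\Phi\{(y_i-x_i^Tb)/G(z_i)\},\qquad \Phi(t)=\int_0^t\Psi,$$

over $b\in\mathbb R^d$. Let $\hat\beta_{ja}$ be the center of the smallest ball containing the set of minimizers.

**Step 3 : Combination.** Put

$$\bar\beta_a=B^{-1}\sum_j\hat\beta_{ja},\qquad \hat V_a=N^{-3}+B^{-1}\sum_j\|\hat\beta_{ja}-\bar\beta_a\|^2 .$$

Let $\hat\beta$ be the projection on the unit ball of $\sum_aw_a\bar\beta_a$, where the weights sum to one and are proportional to $\hat V_a^{-\sqrt B}$.

These weights are high powers of those of Graybill & Deal (1959). Compton & Schramm (2026), among others, also compare estimators by their spread over batches. Here the comparison costs nothing to first order, because the weights are nearly invariant under a change of sign of the errors in any batch. This is the idea behind Theorem 2 of CRS, applied to batches.

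**THEOREM 3 :** Assume (A.1)–(A.3) with $s\le\bar s$. For every sequence $\lambda_N\to\infty$ with $\lambda_N\le\log N$,

$$N R_N(\hat\beta)\le\frac{1+o(1)}{(1-\gamma_N)\,I(\gamma_Nk_N/\lambda_N)}. \tag{4.2}$$

With $\gamma_N=1/2$ we have $R_N(\hat\beta)=O(R_N)$. With $\gamma_N=1/\log N$ we have $R_N(\hat\beta)\sim R_N$ whenever $I(k^2)/I(k)\to1$, and also for Epanechnikov errors. □

The estimator uses none of $\omega$, $s$ and $L$. It is a theoretical construction, since Step 1 searches a very large finite set.

## SECTION 5 : Information Bounds

Orthogonality of the location and scale scores concerns infinitesimal changes in $\sigma$. The data leave a finite uncertainty in $\sigma(z)$, which blurs the edges of $\omega$. To measure its effect we integrate the scale against a prior and compute the information in the mixture. Priors on a nuisance function are used in a similar way by Dalalyan, Golubev & Tsybakov (2006) for second order bounds in a regular model.

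Let $\phi$ be smooth, with $0\le\phi\le1$, equal to one on $[0,1]^p$ and zero outside $[-1,2]^p$. For a positive integer $m$ and $0<\tau\le1$, put

$$\log\sigma(z)=\tau\sum_{c\in\{0,\dots,m-1\}^p}\xi_c\,\phi(mz-c). \tag{5.1}$$

The $\xi_c$ are independent with density $\mu(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$. The bumps overlap, so there is no $z$ at which the scale is nearly known.

**LEMMA 1 :** Assume (A.1) and (A.2), and suppose that $\omega$ is positive with bounded score. Integrate $\sigma$ against the prior (5.1). For any $k\ge4$, the Fisher information matrix for $\beta$ in the $N$ observations is at most

$$N I(k)\,e^{C\tau}\Big[1+C\Big\{\frac1{\tau T_k}+\nu^{1/2}+\nu\Big\}\Big]^2E(xx^T),\qquad \nu=\frac N{km^p}.$$

The constant $C$ depends only on $p$ and the bound on the density of $z$. □

The extra assumption on $\omega$ is removed by a truncation argument in the proof of THEOREM 1. The key to the lemma is that only the negative part of the scale score has to be controlled, and $t\psi(t)-1\ge-1$ however sharp the edge may be.

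We have not found the constant in COROLLARY 1(iii). Nor do we treat densities which are not log-concave. A singularity at the center is not moved by a change of scale, and we would expect it to behave differently.

## REFERENCES

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647–671.

Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. *Annals of Statistics* 10, 1224–1233.

Carroll, R. J., Ruppert, D. & Stefanski, L. A. Adapting for heteroscedasticity in regression models. Manuscript, University of North Carolina and North Carolina State University.

Chernozhukov, V. & Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* 72, 1445–1480.

Compton, S. & Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

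Compton, S. & Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Dalalyan, A. S., Golubev, G. K. & Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Annals of Statistics* 34, 169–201.

Gill, R. D. & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Graybill, F. A. & Deal, R. B. (1959). Combining unbiased estimators. *Biometrics* 15, 543–550.

Hjort, N. L. & Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Ibragimov, I. A. & Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

Kao, Y.-C., Xu, M. & Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *Conference on Learning Theory*.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.

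Reiß, M. & Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* 23, 1022–1055.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* 55, 875–891.

Smith, R. L. (1994). Nonregular regression. *Biometrika* 81, 173–183.

Wang, Q. & Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics* 43, 113–122.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13, 768–774.

## Appendix

Constants may change from line to line. All bounds are uniform in $\beta$ and $\sigma$. An event is *negligible* if its probability is $o(N^{-a})$ for every $a$. We write $\|\cdot\|_2$ for the root mean square of a random variable.

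**PROPOSITION 1 :** The function $\Psi_k$ is nondecreasing, and

$$\int_t^\infty\Psi_k\,\omega=\omega(t)\qquad\text{for }|t|\le q_k. \tag{6.1}$$

For $4\le k\le k'$,

$$h_k\le h_{k'}\le(k'/k)h_k,\qquad \log(k/2)\le T_k\le k/2,\qquad q_k\le C\log k, \tag{6.2}$$

$$I(k)\ge\frac{2h_k^2}k,\qquad 0\le I(k')-I(k)\le\frac{2h_k(h_{k'}-h_k)}k,\qquad I(k')\le\frac{k'}kI(k). \tag{6.3}$$

Consequently $N^{s/(s+p)}\le k_N=o(N)$.

**Proof :** A log-concave density has a nondecreasing hazard. Integrating $\omega(u)\le\omega(t)e^{-\psi(t)(u-t)}$ over $u>t$ shows that $\psi\le h$, so $\Psi_k$ is nondecreasing. Direct integration gives (6.1).

For (6.2), use that $h_k/k=\omega(q_k)$ is nonincreasing, that $q_k\omega(q_k)\le1/2$, and that $\int_0^{q_k}h=\log(k/2)$.

The first part of (6.3) is the contribution of the tails to $I(k)$. Next,

$$I(k')-I(k)=2\int_{q_k}^\infty\Psi_{k'}^2\,\omega-2h_k^2/k.$$

By (6.1), $\int_{q_k}^\infty\Psi_{k'}\omega=h_k/k$. Cauchy–Schwarz and the bound $\Psi_{k'}\le h_{k'}$ now give the second part. The third follows from the first two and (6.2). The bounds on $k_N$ follow from (2.2) and those on $T_k$. □

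**PROPOSITION 2 :** Let $\theta>0$ and $\rho=k\bar F(\theta q_k)$. Let $H$ be either $\omega$ or $\bar F$. If $0\le t\le q_k$ and $h_k|\delta|\le1/8$, then

$$\Big|\frac{H(\theta t+\delta)}{H(t)}-1\Big|\le C\,(h_k|\delta|+|\rho-1|). \tag{6.4}$$

Also $|\theta-1|\le C|\log\rho|$.

**Proof :** We have $q_{2k}-q_k\ge1/\{2k\,\omega(q_k)\}=1/(2h_k)$. On $[-q_{2k},q_{2k}]$ the slope of $\log H$ is at most $h_{2k}\le2h_k$ in absolute value. Hence

$$|\log H(t+v)-\log H(t)|\le2h_k|v|\qquad\text{if }|t|\le q_k,\ h_k|v|\le1/2. \tag{6.5}$$

Suppose that $\theta\le1$. Since $h$ is nondecreasing,

$$1\le\frac{\omega(\theta t)}{\omega(t)}\le\frac{\bar F(\theta t)}{\bar F(t)}=\exp\int_\theta^1t\,h(vt)\,dv\le\rho.$$

Combining this with (6.5) at the point $\theta t$ gives (6.4).

If $\theta>1$ and $\rho\ge3/4$, then $h_k(\theta-1)q_k\le\log(1/\rho)<3/8$, and (6.5) applies with $v=(\theta-1)t+\delta$. If $\theta>1$ and $\rho<3/4$, then monotonicity of $H$ on $[0,\infty)$ and (6.5) bound the ratio in (6.4) by $e^{1/4}$, which suffices.

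Finally, $|\log\rho|=|\int_{q_k}^{\theta q_k}h|\ge h(0)q_4|\theta-1|$ when $\rho>0$. □

**Proof of LEMMA 1 :** Write $\sigma_i=\sigma(z_i)$ and $\epsilon_i=\sigma_ie_i$. Given the design, the marginal density $M$ of $\epsilon=(\epsilon_1,\dots,\epsilon_N)$ is even in each coordinate, and $\log M$ is Lipschitz. The score for $\beta$ is $\sum_ix_i\ell_i$, where

$$\ell_i=-\frac{\partial\log M}{\partial\epsilon_i}=\mathrm{sgn}(\epsilon_i)\,E\{\sigma_i^{-1}\psi(|e_i|)\mid\epsilon,\text{ design}\}.$$

Since $\ell_i$ is odd in $\epsilon_i$ and even in the other coordinates, the cross terms vanish. The information is therefore $\sum_iE(x_ix_i^T\ell_i^2)$. For the rest of the proof we fix $i$ and condition on $(x_i,z_i)$.

Choose $c$ with $\phi(mz_i-c)=1$. Put $\xi=\xi_c$, $\phi_j=\phi(mz_j-c)$ and $t=|e_i|$. Let $\mathcal A$ be generated by $\epsilon$, the design, and the coefficients other than $\xi$. Given $\mathcal A$, the density of $\xi$ is proportional to $\mu(\xi)\prod_j\sigma_j^{-1}\omega(\epsilon_j/\sigma_j)$. It vanishes at $\pm1$, and its logarithmic derivative is $\tau\{t\psi(t)-1+Z\}$, where

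$$Z=\frac{\mu'(\xi)}{\tau\mu(\xi)}+\sum_{j\ne i}\phi_j\{e_j\psi(e_j)-1\}.$$

On $[0,\infty)$ define $\chi=(1-h_k/h)_+$. This function is locally Lipschitz, takes values in $[0,1]$, and vanishes on $[0,q_k]$. Beyond $q_k$ we have $\omega\chi=\omega-h_k\bar F$. Differentiating, we find that almost everywhere

$$\psi\chi-\chi'=\psi-\Psi_k.$$

With $\epsilon_i$ held fixed, $\partial t/\partial\xi=-\tau t$. Integration by parts in $\xi$, with test function $\chi(t)$, thus gives

$$E[\,t\{\psi(t)-\Psi_k(t)\}\mid\mathcal A\,]=E[\,\chi(t)(1-Z)\mid\mathcal A\,].$$

Divide by the $\mathcal A$-measurable quantity $|\epsilon_i|=\sigma_it$ to obtain

$$0\le E\{\sigma_i^{-1}\psi(t)\mid\mathcal A\}\le E\big[\sigma_i^{-1}\{\Psi_k(t)+q_k^{-1}1(t>q_k)(1-Z)_+\}\mid\mathcal A\big].$$

Now $e_i$ is independent of $Z$, and $|\log\sigma_i|\le C\tau$. By the inequalities of Jensen and Minkowski,

$$\|\ell_i\|_2\le e^{C\tau}\big\{I(k)^{1/2}+q_k^{-1}(2/k)^{1/2}\,\|(1-Z)_+\|_2\big\}. \tag{6.6}$$

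Put $S_j=e_j\psi(e_j)1(|e_j|\le q_k)-1$, so that $S_j\le e_j\psi(e_j)-1$. Integration by parts gives $ES_j=-2(T_k+1)/k$, and clearly $ES_j^2\le q_k^2I(k)+1$. By PROPOSITION 1, both $T_k$ and $q_k^2I(k)\ge T_4^2/2$ exceed an absolute positive constant. Moreover $E\phi_j^2\le E\phi_j\le Cm^{-p}$. Hence

$$\|(1-Z)_+\|_2\le\frac C\tau+\Big\|\sum_{j\ne i}\phi_jS_j\Big\|_2\le C\big\{\tau^{-1}+(\nu k)^{1/2}q_kI(k)^{1/2}+\nu T_k\big\}.$$

By (6.3), $q_k^{-1}k^{-1/2}\le I(k)^{1/2}/T_k$. Substitution in (6.6) proves the lemma. □

**PROPOSITION 3 :** Let $\lambda_N$ be as in THEOREM 3, and put $\eta=\lambda_N^{-1/(3+p/s)}$. Let $k\ge4$ be a power of two with

$$k\le2N/\log^{16}N,\qquad kT_k^{p/s}\le2n/\lambda_N.$$

For a nonrandom choice of $(J,\delta,\ell)$ in Step 1, and outside a negligible event, the function $\theta=G/(q_k\sigma)$ satisfies

$$C^{-1}\le\theta\le C,\qquad E_z\,|k\bar F\{q_k\theta(z)\}-1|\le C\eta.$$

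Here $E_z$ integrates over $z$ with $G$ held fixed.

**Proof :** We use three standard facts about wavelets (Meyer, 1992). Under (A.3) the level $j$ coefficients of $\log\sigma$ are bounded by $C_02^{-js}$. There are $O(2^{jp})$ of them. The supremum norm of the level $j$ sum is at most $C$ times its largest coefficient.

Take $\ell=\lceil L\rceil$, take $\delta$ to be a power of two in $[\eta/(2T_k),\eta/T_k]$, and let $J$ be the least integer with $C_02^{-Js}\le\delta$. Then

$$2^{Jp}\le C(T_k/\eta)^{p/s}\le C\eta^3n/k.$$

For large $N$ these values are among those used in Step 1. Counting coefficients gives

$$\log|\mathcal F|\le C\sum_{j\le J}2^{jp}(1+J-j)+C\log N=o(\eta^2n/k),$$

where we used $\eta^2n/k\ge\log^{13}N$.

For $f=(b,G)$ define

$$\rho_f^\pm=k\bar F\Big\{\frac{G(z)\pm x^T(b-\beta)}{\sigma(z)}\Big\},\qquad \Delta(f)=\max_\pm E|\rho_f^\pm-1|.$$

Thus $\rho_f^\pm$ is $k$ times the conditional probability that $\pm y>u_f^\pm$.

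Round $\beta$, $\log q_k$ and the wavelet coefficients of $\log\sigma$ toward zero. This produces $f_*=(b_*,G_*)\in\mathcal F$ with

$$\|b_*-\beta\|\le CN^{-2},\qquad \sup_z|\log\{G_*/(q_k\sigma)\}|\le C\eta/T_k.$$

The argument of $\bar F$ in $\rho_{f_*}^\pm$ is then within $C\eta/h_k$ of $q_k$. By (6.5), $|\rho_{f_*}^\pm-1|\le C\eta$ everywhere.

Each summand in (4.1) is bounded by $k$ and has second moment at most $k\{2+\Delta(f)\}$. By Bernstein's inequality, with probability at least $1-4|\mathcal F|^2\exp(-c\eta^2n/k)$, every average in (4.1) is within $\eta\{2+\Delta(f)\}$ of its expectation. The exceptional event is negligible.

Each expectation is at most $\Delta(f)$ in absolute value. For $f'=f_*$ it is at least $E|\rho_f^\pm-1|-C\eta$, because

$$(\rho_f^\pm-\rho_{f_*}^\pm)\,\mathrm{sgn}(u_{f_*}^\pm-u_f^\pm)=|\rho_f^\pm-\rho_{f_*}^\pm|.$$

The minimizer $\hat f$ therefore satisfies

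$$(1-\eta)\Delta(\hat f)-C\eta\le D(\hat f)\le D(f_*)\le C\eta.$$

Since $k\bar F(q_k\theta)$ lies between $\rho_{\hat f}^+$ and $\rho_{\hat f}^-$, the second assertion follows. By the last part of PROPOSITION 2, $\theta(z)$ is then close to one for some $z$. The oscillation of $\log\theta$ is at most $4\ell$, which gives the first assertion. □

**PROPOSITION 4 :** Let $n_1\le N$ and $4\le k\le n_1/\log^5N$. Let $\theta$ and $\Psi$ be nonrandom functions, depending on $N$, with the following properties.

(a) $C^{-1}\le\theta\le C$ and $E|\rho(z)-1|\to0$, where $\rho=k\bar F(q_k\theta)$.

(b) $\Psi$ is odd, nondecreasing and constant on $(q_k,\infty)$, and $\|\Psi(e)-\Psi_k(e)\|_2^2=o\{I(k)\}$.

Let $\tilde\beta$ minimize $\sum\Phi\{(y_i-x_i^Tb)/(\theta\sigma)(z_i)\}$ over $b$, where the sum is over $n_1$ observations and $\Phi(t)=\int_0^t\Psi$. Then

$$E\min(N,\|\tilde\beta-\beta\|^2)\le\{1+o(1)\}\,\frac{\mathrm{tr}\,W_\sigma^{-1}}{n_1I(k)}.$$

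**Proof :** Write $I=I(k)$, $W=W_\sigma$ and $r=(n_1I)^{-1/2}$. The eigenvalues of $W$ are bounded away from zero and infinity. By (6.1) and (b),

$$A=\int\omega\,d\Psi=E\{\Psi(e)\Psi_k(e)\}\sim I,\qquad V=E\Psi^2(e)\sim I.$$

Also $\sup\Psi^2\le kV/2$, because $P(|e|>q_k)=2/k$.

Let $Q(w)$ be the objective function at $b=\beta+rw$. It is convex, with subgradient

$$U(w)=-r\sum_i\frac{x_i}{\theta_i\sigma_i}\,\Psi\Big(\frac{e_i-\delta_i}{\theta_i}\Big),\qquad \delta_i=\frac{r\,x_i^Tw}{\sigma_i}.$$

Each summand is bounded by $C(k/n_1)^{1/2}\le C\log^{-5/2}N$. By (6.3), $rh_k\le\log^{-5/2}N$. Hence $h_k|\delta_i|\to0$ uniformly for $\|w\|\le C\log N$.

Condition on the predictors. Symmetry and (6.4) give

$$E\,\Psi\Big(\frac{e-\delta}\theta\Big)=-\delta\int\!\!\int_0^1\omega(\theta t+v\delta)\,dv\,d\Psi(t)=-\delta A\,\{1+O(h_k|\delta|+|\rho-1|)\}, \tag{6.7}$$

$$E\,\Psi^2\Big(\frac{e-\delta}\theta\Big)=\int_{[0,q_k]}\{\bar F(\theta t+\delta)+\bar F(\theta t-\delta)\}\,d\Psi^2(t)=V\{1+O(h_k|\delta|+|\rho-1|)\}.$$

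In the last integral $d\Psi^2$ has mass $\Psi^2(0+)$ at zero.

By (a) and PROPOSITION 2, $E|\theta-1|\to0$. It follows that, uniformly for $\|w\|\le C\log N$,

$$EU(w)=Ww+o(\|w\|),\qquad \mathrm{cov}\,U(w)=O(1).$$

In addition $EU(0)=0$ and $\mathrm{cov}\,U(0)=W+o(1)$.

Given the predictors, $\Psi\{(e-\delta)/\theta\}-\Psi(e/\theta)$ has constant sign. Its second moment is thus at most $2\sup|\Psi|$ times the absolute value of (6.7). Consequently $\mathrm{cov}\{U(w)-U(0)\}=O\{(k/n_1)^{1/2}\|w\|\}$. Integrating along the segment from $0$ to a fixed $w$,

$$Q(w)-Q(0)=w^TU(0)+\tfrac12w^TWw+o_p(1).$$

If convex random functions have such an expansion for each $w$, with $U(0)=O_p(1)$ and $W$ positive definite, then their minimizers satisfy

$$\hat w=-W^{-1}U(0)+o_p(1);$$

see Hjort & Pollard (1993). We apply this along subsequences on which $W$ converges. For each fixed $a$ it yields

$$E\min(a,\|\hat w\|^2)\le\mathrm{tr}\,W^{-1}+o(1). \tag{6.8}$$

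It remains to control the tails. Let $v_1,\dots,v_d$ be the coordinate vectors, and let $1\le t\le\log N$. By Bernstein's inequality, with probability at least $1-Ce^{-ct^2}$,

$$\|U(\pm tW^{-1}v_l)\mp tv_l\|\le t/(2\sqrt d)\qquad\text{for all }l\text{ and both signs}.$$

Convexity gives $U(w)^T(\hat w-w)\le0$ for every $w$. Using these $2d$ points, we get $|\hat w_l|\le\|\hat w\|/(2\sqrt d)+Ct$ for each $l$, and so $\|\hat w\|\le Ct$.

Thus $P(\|\hat w\|>Ct)\le Ce^{-ct^2}$ for $1\le t\le\log N$. At $t=\log N$ this event is negligible, while $N/r^2=O(N^3)$. Therefore

$$E\{\min(N/r^2,\|\hat w\|^2)-a\}_+\le Ce^{-ca}+o(1).$$

Combine this with (6.8) and let $a\to\infty$. □

**PROPOSITION 5 :** Let $D_{ja}$ be fixed vectors, and let $\varsigma_1,\dots,\varsigma_B$ be independent symmetric signs. Apply Step 3 to $\hat\beta_{ja}=\beta+\varsigma_jD_{ja}$. Then, uniformly in the $D_{ja}$,

$$E\|\hat\beta-\beta\|^2\le\{1+o(1)\}\,\min_aB^{-2}\sum_j\|D_{ja}\|^2+O(N^{-3}).$$

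**Proof :** Put $V_a=N^{-3}+B^{-1}\sum_j\|D_{ja}\|^2$. Then

$$\hat V_a=V_a-\|\bar\beta_a-\beta\|^2,\qquad E\|\bar\beta_a-\beta\|^2\le V_a/B.$$

Let $w_a^*$ be the weights proportional to $V_a^{-\sqrt B}$. They do not depend on the signs.

Set $\Lambda=2(\log K+\log^2N)$, so that $\Lambda=o(\sqrt B)$. Apply Hoeffding's inequality to each coordinate of each $\bar\beta_a$. Outside an event of probability $2d\exp(-\log^2N)$, we have $\|\bar\beta_a-\beta\|^2\le\Lambda V_a/B$ for all $a$. In that case

$$w_a\le(1-\Lambda/B)^{-\sqrt B}\,w_a^*=\{1+o(1)\}\,w_a^*.$$

The loss never exceeds $4$, and by convexity it is at most $\sum_aw_a\|\bar\beta_a-\beta\|^2$. Hence

$$E\|\hat\beta-\beta\|^2\le\{1+o(1)\}\,B^{-1}\sum_aw_a^*V_a+O(N^{-3}).$$

By Jensen's inequality,

$$\Big(\sum_aw_a^*V_a\Big)^{\sqrt B}\le\sum_aw_a^*V_a^{\sqrt B}=\frac K{\sum_aV_a^{-\sqrt B}}\le K\min_aV_a^{\sqrt B}.$$

Since $K^{1/\sqrt B}\to1$, the result follows. □

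**Proof of (4.2) :** Put $k^\circ=\gamma_Nk_N/\lambda_N$. Let $k$ be the least power of two which is at least $\min(k^\circ,N/\log^{16}N)$. For large $N$ we have $4\le k\le k_N$, and $k$ meets the requirements of PROPOSITIONS 3 and 4. We claim that

$$I(k)\ge\{1-o(1)\}\,I(k^\circ). \tag{6.9}$$

This is clear if $k\ge k^\circ$. Otherwise $k_N\ge k\ge N/\log^{16}N$, so by (2.2) $h_{k_N}$ is bounded by a power of $\log N$. Then (6.3) gives $I(k_N)-I(k)\le2h_{k_N}^2/k\to0$, and (6.9) follows because $I(k)\ge I(4)>0$.

Next we find a suitable member of $\mathcal P$. For $v>0$, round $\Psi_k(q_kv)/h_k$ down to a permitted value or to zero. Move each jump down to a multiple of $N^{-3}$, and extend the result to an odd function $\Psi^\circ\in\mathcal P$. The function $\Psi=h_k\Psi^\circ(\cdot/q_k)$ satisfies

$$\|\Psi(e)-\Psi_k(e)\|_2\le\frac{I(k)^{1/2}}{\log N}+h_kN^{-3}+Ch_k(q_kN^{-3}\log^3N)^{1/2}.$$

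The three terms come from rounding, from the values set to zero, and from moving the jumps. Since $h_k\le CN$ and $q_k\le C\log N$, condition (b) of PROPOSITION 4 holds.

Condition on the first $n$ observations, outside the negligible event of PROPOSITION 3. Let $a$ be the candidate $(G,\Psi^\circ)$, with $G$ as in that proposition. Its objective function is a positive multiple of the one in PROPOSITION 4, with $\theta=G/(q_k\sigma)$.

By (A.1) and Hoeffding's inequality, the event that some batch has a singular design is negligible. Off this event, changing the signs of all the errors in batch $j$ changes the sign of $\hat\beta_{ja'}-\beta$ for every candidate $a'$ at once. It does not change the distribution of the data. We may therefore insert independent signs and apply PROPOSITION 5 conditionally.

The loss is at most $4$, and $4B^2\le N$ for large $N$. Thus

$$E\|\hat\beta-\beta\|^2\le\frac{1+o(1)}{B^2}\sum_jE\min(N,\|\hat\beta_{ja}-\beta\|^2)+O(N^{-3})\le\{1+o(1)\}\frac{\mathrm{tr}\,W_\sigma^{-1}}{Bn_1I(k)}.$$

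The last step uses PROPOSITION 4 and $I(k)=O(N)$. Since $Bn_1\sim(1-\gamma_N)N$, (6.9) gives (4.2). □

**Proof of THEOREM 1 :** For the upper bound in (2.3), apply (4.2) with $\bar s=s$, with $\gamma_N=\lambda_N^{-1/2}$, and with $\lambda_N^{1/2}$ in place of $\lambda_N$. For the upper bound in (2.4), apply PROPOSITION 4 with $n_1=N$, $k=N/\log^5N$, $\theta=1$ and $\Psi=\Psi_k$, and project on the unit ball.

We turn to the lower bounds. As $I$ is nondecreasing, we may assume that $\lambda_N\le\log\log N$. Put $\kappa=\lambda_NN$. Let $\tilde\omega$ agree with $\omega$ on $[-q_\kappa,q_\kappa]$, and outside this interval let

$$\tilde\omega(t)=\omega(q_\kappa)\exp\{-h_\kappa(|t|-q_\kappa)\}.$$

This is a positive symmetric log-concave density with the bounded score $\Psi_\kappa$. For $k\le\kappa$ it has the same $q_k$, $h_k$ and $I(k)$ as $\omega$. Samples of size $N$ from the two densities are within total variation distance $2N/\kappa\to0$.

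For (2.3), take

$$k=\lambda_Nk_N,\qquad m=\big\lceil T_k^{1/s}\lambda_N^{-1/(2p)}\big\rceil,\qquad \tau=c_0m^{-s}.$$

For a small constant $c_0$, every function (5.1) satisfies (A.3). Since $T_k\ge c\log N$, we have $m\to\infty$, $\tau\to0$ and $\tau T_k\sim c_0\lambda_N^{s/(2p)}\to\infty$. Since $kT_k^{p/s}\ge\lambda_NN$, we have $\nu\le\lambda_N^{-1/2}$. By LEMMA 1, under $\tilde\omega$ the information matrix $\mathcal I$ of the mixture satisfies

$$\mathcal I\le\{1+o(1)\}\,N I(k)\,W_1,\qquad W_1=E(xx^T). \tag{6.10}$$

For (2.4), take $\sigma\equiv1$ and $k=\kappa$. Then (6.10) holds directly.

In either case put $r=\{NI(k)\}^{-1/2}$ and fix $a>0$. Independently of $\sigma$, let the coordinates of $\beta/(ar)$ be independent with density $\mu$. For large $N$ this prior is supported in the unit ball. Its information matrix is $\mathcal I_0=\pi^2(ar)^{-2}\,\mathrm{Id}$. The van Trees inequality (Gill & Levit, 1995) states that the Bayes risk for squared error, here under $\tilde\omega$, is at least $\mathrm{tr}(\mathcal I+\mathcal I_0)^{-1}$.

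It is enough to consider estimators with values in $[-ar,ar]^d$, whose loss is at most $4da^2r^2$. Replacing $\tilde\omega$ by $\omega$ therefore changes the Bayes risk by $o(r^2)$. Under $\omega$ the Bayes risk is thus at least

$$r^2\big\{\mathrm{tr}(W_1+\pi^2a^{-2}\mathrm{Id})^{-1}-o(1)\big\}.$$

On the support of the prior, $\mathrm{tr}\,W_\sigma^{-1}=\{1+o(1)\}\,\mathrm{tr}\,W_1^{-1}$. Letting $a\to\infty$ proves both lower bounds.

Finally, (2.3) and the last part of (6.3) give

$$\{1-o(1)\}/\lambda_N\le NI(k_N)R_N\le\{1+o(1)\}\lambda_N.$$

This holds however slowly $\lambda_N$ diverges, so $NI(k_N)R_N$ is bounded away from zero and infinity. □

**Proof of THEOREM 2 :** Fix $0<a<s/(s+p)$. By THEOREM 1 and PROPOSITION 1,

$$1\le R_N/R_N^0\le\{1+o(1)\}\,I(N^2)/I(N^a).$$

A fixed number of squarings takes $N^a$ beyond $N^2$. This proves sufficiency in both parts.

For necessity, choose $\eta>0$ so small that $p(1-3\eta)/(2s)>3\eta$. Suppose that the condition in (i) fails. A fixed number of applications of $k\mapsto k^{1+\eta}$ takes $k$ beyond $k^2$. Hence there are $c>0$ and a sequence $k\to\infty$ along which

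$$I(k^{1+\eta})/I(k)\ge1+c. \tag{6.11}$$

If the condition in (ii) fails, the sequence can be chosen so that this ratio diverges.

Along the sequence, (6.2) and (6.3) give

$$c\,I(4)\le I(k^{1+\eta})-I(k)\le2h_k^2k^{\eta-1}.$$

Put $k'=k^{1-\eta}$. Then $h_{k'}\ge k^{-\eta}h_k$, and so $T_{k'}\ge c'k^{(1-3\eta)/2}$ for some $c'>0$.

Take $N=\lceil k^{1+2\eta}\rceil$. By the choice of $\eta$, we have $k'T_{k'}^{p/s}>N$ for large $k$, and therefore $k_N\le k^{1-\eta}$. In particular $k_N\log N\le k$ and $N/\log^5N\ge k^{1+\eta}$. THEOREM 1 with $\lambda_N=\log N$ now gives

$$R_N/R_N^0\ge\{1-o(1)\}\,I(k^{1+\eta})/I(k).$$

By (6.11), this proves necessity in both parts. □

**Proof of COROLLARY 1 :** Here $\bar F(1-u)\asymp u^\alpha$ as $u\to0$. Hence

$$1-q_k\asymp k^{-1/\alpha},\qquad h_k\asymp T_k\asymp k^{1/\alpha},\qquad k_N\asymp N^{\alpha s/(\alpha s+p)}.$$

Use $I(k)=2\int_0^{q_k}\psi^2\omega+2h_k^2/k$ with $\psi(t)=2(\alpha-1)t/(1-t^2)$. For $\alpha>2$ this is bounded, and for $\alpha<2$ it has order $k^{2/\alpha-1}$. For $\alpha=2$ we have $\psi^2\omega=3t^2/(1-t^2)$, so that $I(k)\sim(3/2)\log k$. Substitute these in THEOREM 1. □

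**Proof of THEOREM 3 :** The bound (4.2) was proved above.

Let $\gamma_N=1/2$. By (4.2) and (6.3), $NI(k_N)R_N(\hat\beta)=O(\lambda_N)$. The estimator does not depend on $\lambda_N$, which may diverge arbitrarily slowly. Thus $NI(k_N)R_N(\hat\beta)$ is bounded, and THEOREM 1 gives $R_N(\hat\beta)=O(R_N)$.

Let $\gamma_N=1/\log N$, and take $\lambda_N=\log N$. By (4.2) and (2.3),

$$1\le R_N(\hat\beta)/R_N\le\{1+o(1)\}\,I(k_N\log N)\,/\,I(k_N/\log^2N).$$

Since $k_N\ge N^{s/(s+p)}$, the last ratio tends to one if $I(k^2)/I(k)\to1$, and also if $I(k)\sim(3/2)\log k$. □
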